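# Learning Latent Class Models from Incomplete Records at a Polynomial Cost per Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a mixture of $k$ product distributions on $d$ variables when each entry of each record is observed with probability $\gamma$. We assume no separation, identifiability or lower bound on the weights. Over a fixed alphabet, we show that
$$\tilde O\Big(\mathrm{poly}(k)\,\frac{d}{(\gamma\varepsilon)^4}+(2k/\varepsilon)^{O(1/\gamma)}\Big)$$
records suffice to estimate the joint law within total variation $\varepsilon$. An exponential dependence on $1/\gamma$ is unavoidable, but it does not multiply the dimension. We also prove that the exponent $4$ is optimal for both $\gamma$ and $\varepsilon$.

**Index Terms:** Latent class models, CP decomposition, missing data, population recovery, minimax estimation.

## I. Introduction

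Latent class models, or mixtures of product distributions, are a basic model of categorical data. Their probability mass functions are tensors with a nonnegative canonical polyadic (CP) decomposition. With complete records, a model with $k$ classes, $d$ variables and $q$ symbols can be estimated within total variation $\varepsilon$ from $\tilde O(kdq/\varepsilon^2)$ samples, even if its classes are not identifiable. In surveys and rating data, however, most entries are missing. Kargas, Sidiropoulos and Fu [1] asked whether the joint law can be estimated when each record shows a random subset of the variables. They proved identifiability from exact marginals under conditions on the rank and the factors.

We ask how many such records are needed for an *arbitrary* latent class model. The difficulty is that two models at distance $\varepsilon$ can be at distance $\varepsilon^{\Omega(1/\gamma)}$ after erasure, where $\gamma$ is the observation rate. Fitting all $kdq$ parameters to that precision would cost $\varepsilon^{-\Omega(1/\gamma)}$ records per variable. We show that a fixed polynomial per variable is enough.

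### A. Our Contributions

Theorem 1 bounds the sample complexity by a sum of two terms. The first is linear in $d$ and polynomial in $k$, $1/\gamma$ and $1/\varepsilon$. The second contains all the exponential dependence and involves $d$ only through logarithms. One ingredient is Theorem 2, a dimension-free reverse data processing inequality for erasures.

Theorem 3 gives lower bounds for both terms. For a fixed number of classes and a range of high-dimensional parameters, the bounds meet at $\tilde\Theta(d/(\gamma\varepsilon)^4)$. Our results are statistical, and the estimator is not computationally efficient.

### B. Relation with existing works

Likelihood methods for this model appear in [2]. The recovery guarantees in [1], [3], [4] require rank, separability or separation conditions. For general mixtures, whose study goes back to [5], Chen and Moitra [6] showed that distant binary mixtures differ in a moment of order at most $2k$. This yields a bound of $(2^kd/\gamma\varepsilon)^{O(k)}$ incomplete records. We know of no published assumption-free bound that is polynomial in $k$.

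When every class is a point mass, the problem is lossy population recovery [7]. Moitra and Saks [8] solved it in polynomial time for each fixed $\gamma$, and [9], [10] sharpened the sample complexity. These results control individual probabilities, so they control total variation only for laws of small support. We borrow their use of analytic continuation. Reverse inequalities for sparse populations under bit flips appear in [11], [12], and supervised learning from erased examples is studied in [13].

The closest analogue of our two-term bound is the rate $(d/n)^{1/4}+n^{-1/(4k-2)}$ of Doss, Wu, Yang and Zhou [14] for Gaussian mixing measures. As in [14], [15], we locate the span of the classes through second moments. Gaussian data can then be projected onto that span. Product distributions are not closed under projection, so we replace this step by an entropy increment argument in the style of [16], [17].

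Our first stage uses the Hellinger affinity analysis of likelihood over a discrete class [18], which was applied to discretized CP factors in [19]. Our second stage is a minimum distance estimator [20]. The lower bounds use moment matching for binomial mixtures (see [21]) and bounded indistinguishability (see [22]).

### C. Outline

Section II describes the model and the estimator. Section III states the upper bounds, Section IV constructs the tests used by the estimator, and Section V states the lower bounds. Section VI lists open questions. All proofs are in the Appendix.

### D. Notation

For a signed measure $\mu$ on a finite set, write $\mu(f)=\sum_x\mu(x)f(x)$ and $\|\mu\|=\sum_x|\mu(x)|$. Its marginal on the coordinates in $S$ is $\mu_S$. For distributions $p,p'$ let
$$\mathrm{TV}=\tfrac12\|p-p'\|,\qquad H^2=\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2,\qquad A=1-\tfrac12H^2.$$
Thus $A$ is the Hellinger affinity. We use the standard bounds $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}$, $1-\mathrm{TV}\le A$ and $p\{p\le p'\}\le A$. Cauchy–Schwarz gives
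$$\sum_x|p(x)-p'(x)|\,|f(x)|\le H(p,p')\,\big(2p(f^2)+2p'(f^2)\big)^{1/2}.\tag{1}$$

We identify a product distribution $P_b=\bigotimes_ip_{b,i}$ with its tuple of marginals $p_b$. Convexity of a set of products always refers to these tuples. The letters $c,C$ denote positive universal constants that may change from line to line, and $\tilde O,\tilde\Theta$ hide logarithmic factors.

## II. Problem Setup

### A. Data model

The unknown law on $[q]^d$, with $q\ge2$, is
$$P^*=\sum_{a=1}^kw_a\bigotimes_{i=1}^dp_{a,i},$$
where $w$ and the $p_{a,i}$ are arbitrary probability vectors.

### B. Observation setup

A record is drawn from $P^*$. Each entry is independently kept with probability $\gamma\in(0,1]$ and otherwise replaced by the symbol $*$. Write $\mu^\gamma$ for the image of a signed measure $\mu$ under this channel. If $S$ contains each coordinate independently with probability $\gamma$, then
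$$\|\mu^\gamma\|=\mathbb E\|\mu_S\|.\tag{2}$$
This quantity is nondecreasing in $\gamma$, because marginalization contracts the norm.

Let $n^*$ be the least number of independent records from which some estimator achieves $\mathrm{TV}(\hat P,P^*)\le\varepsilon$ with probability at least $0.9$ for every $P^*$.

### C. Estimation procedure

Given $2n$ records $Y_1,\dots,Y_{2n}$ and $\varepsilon\in(0,1]$, set
$$N=400kdqn,\qquad L=\log N,\qquad B=128k^3L,\qquad \delta=\frac{\gamma^2\varepsilon^2}{240^2\,kB^3}.$$
A *grid vector* is a probability vector whose entries are positive multiples of $1/N$. Let $\mathcal M$ be the class of $k$-component mixtures whose weights and marginals are grid vectors.

The first stage computes a pilot estimate and a confidence set:
$$Q=\arg\max_{P\in\mathcal M}\prod_{t\le n}P^\gamma(Y_t),\qquad \mathcal M_Q=\{P\in\mathcal M:H(P^\gamma,Q^\gamma)\le\delta\}.$$
The second stage uses a finite family of tests $\mathcal T_Q$, which depends on the data only through $Q$. It is described in Section IV and specified in Appendix B. The final estimate is
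$$\hat P=\arg\min_{P\in\mathcal M_Q}\ \max_{T\in\mathcal T_Q}\Big|P^\gamma(T)-\frac1n\sum_{t>n}T(Y_t)\Big|.\tag{3}$$

## III. Main result

Define
$$\Psi=\min\big\{(2k/\varepsilon)^{1/\gamma},\ (2/\gamma)^k/\varepsilon\big\}.$$

**Theorem 1.** *There is a universal constant $C$ such that, if*
$$n\ \ge\ qL^7\Big(\frac{Ck^{21}d}{(\gamma\varepsilon)^4}+\Psi^C\Big),\tag{4}$$
*then for every $P^*$ the estimate (3) satisfies $\mathrm{TV}(\hat P,P^*)\le2\varepsilon$ with probability at least $0.97$.*

*Proof.* See Appendix A. ∎

The quantity $\Psi$ comes from the following inequalities, which involve neither $d$ nor $q$.

**Theorem 2.** *Let $\Delta=\sum_{b=1}^mw_bP_b$, where the $P_b$ are product distributions and the real weights satisfy $\sum_b|w_b|\le1$. Then*
$$\text{(a)}\quad\|\Delta\|\le m\,\|\Delta^\gamma\|^{c\gamma},\qquad\qquad\text{(b)}\quad\|\Delta\|\le(11/\gamma)^m\,\|\Delta^\gamma\|.$$

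*Proof.* See Appendix E. ∎

### A. High-Dimensional Case

For large $d$ the first term of (4) dominates, and Section V supplies a matching lower bound.

**Corollary 1.** *Fix $k\ge22$ and $q$. If $\gamma\le ck^{-2}$, $\gamma^{k/16}\le\varepsilon\le c$ and $d\ge\gamma^{-Ck}$, then*
$$n^*=\tilde\Theta\big(d/(\gamma\varepsilon)^4\big).$$

*Proof.* See Appendix G. ∎

**Remark 1.** Up to logarithmic factors, Theorem 1 gives error
$$\frac{\mathrm{poly}(k)}{\gamma}\Big(\frac{dq}{n}\Big)^{1/4}+k\Big(\frac qn\Big)^{c\gamma}.$$
The exponent of the term containing $d$ does not deteriorate as $\gamma\to0$.

**Remark 2.** Applying Theorem 2 directly to the pilot would give the product bound $\tilde O(dq\,\Psi^C)$. The second stage turns this product into the sum (4).

## IV. The Algorithmic framework

For each distant pair $P,P'\in\mathcal M_Q$ we need a test that separates their erased laws. The likelihood ratio test depends on order $kdq$ parameters, so there are too many such tests. We instead build the test from surrogate classes with a short description. The surrogates need not be close to the actual classes. They only have to predict the mean of the test that they themselves define.

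Let $\mathcal P$ be the set of products whose marginal probabilities are all at least $1/N$. The construction has the following *public inputs*:

- an index set $K$ with $|K|\le2k$, and weights $w_b\in[-1,1]$ for $b\in K$;
- compact convex sets $\mathcal N_b\subseteq\mathcal P$ and a center $o\in\mathcal P$;
- numbers $V\ge1$ and $\eta\in[1/N,1]$.

For $p\in\mathcal P^K$ and $z\in\mathbb R^K$ put
$$\Phi(p)=\sum_{b\in K}\sum_i\mathrm{KL}(p_{b,i}\|o_i),\qquad \Gamma(z)=\frac{\sum_bw_be^{z_b}}{\sum_be^{z_b}}.$$
A surrogate $\bar p\in\mathcal P^K$ defines vectors $f_i(x)=\big(\log(\bar p_{b,i}(x)/o_i(x))\big)_{b\in K}$, with $f_i(*)=0$. It also defines the test
$$G_{\bar p}(y)=\Gamma\Big(\sum_if_i(y_i)\Big)=\frac{\sum_bw_b\bar P_b^\gamma(y)}{\sum_b\bar P_b^\gamma(y)}\in[-1,1]\tag{5}$$
and the affine functionals
$$\Lambda_{b,z}(p)=\gamma\sum_i(p_{b,i}-\bar p_{b,i})(\psi_{z,i}),\qquad\psi_{z,i}(x)=\Gamma(z+f_i(x))-\Gamma(z).$$
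Let $\mathcal Z$ be a grid of mesh $\eta/(32d)$ in $[-dL,dL]^K$.

> **Algorithm 1 (surrogate classes).**
>
> **Inputs:** the public inputs and a target $p\in\prod_b\mathcal N_b$.
>
> **Initialize:** $\mathcal K=\prod_b\mathcal N_b$ and $h=\eta/(800V)$.
>
> **S1:** Let $\bar p$ be the unique minimizer of $\Phi$ over $\mathcal K$.
>
> **S2:** If $H(p_{b,i},\bar p_{b,i})>h$ for some $b,i$, intersect $\mathcal K$ with $\{p':p'_{b,i}=p_{b,i}\}$ and return to S1.
>
> **S3:** If $\sigma\Lambda_{b,z}(p)>\eta/2$ for some $b$, $z\in\mathcal Z$ and sign $\sigma$, intersect $\mathcal K$ with $\{p':\sigma\Lambda_{b,z}(p')\ge\eta/2\}$ and return to S1.
>
> **Output:** $\bar p$.

We obtain $\mathcal T_Q$ by running Algorithm 1 on one cluster of classes from each distant pair in $\mathcal M_Q$. Each resulting test is multiplied by an indicator that discards the other clusters. Many pairs produce the same test, which keeps the family small.

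## V. Lower Bounds

**Theorem 3.** *Let $\gamma,\varepsilon\le c$.*

*(a) Suppose an integer $j\ge1$ satisfies $2j+2\le k$ and $(28j\gamma)^j\le(\gamma\varepsilon)^2$, and $d\ge C(j^2+1/\gamma)$. Then $n^*\ge cd/(\gamma\varepsilon)^4$.*

*(b) If $\gamma\le(28k)^{-2}$ and $d\ge10k^2$, then $n^*\ge c\gamma^{-k/2}$.*

*(c) If $\varepsilon\le\gamma^8$, $k\ge\gamma^{-1}\log(1/\varepsilon)$ and $d\ge\gamma^{-2}\log(1/\varepsilon)$, then $n^*\ge c\varepsilon^{-c/\gamma}$.*

*(d) If $k\ge\gamma^{-2}$ and $d\ge\gamma^{-2}\log k$, then $n^*\ge ck^{c/(\gamma\log(1/\gamma))}$.*

*Proof.* See Appendix F. ∎

Part (a) concerns the first term of (4). Parts (b)–(d) show that each exponential dependence in $\Psi$ is necessary, up to a factor $\log(1/\gamma)$ in the exponent of $k$.

## VI. Conclusion and Future Directions

Every latent class model can be learned from incomplete records at a cost of $\mathrm{poly}(k)/(\gamma\varepsilon)^4$ records per variable, plus an overhead that is nearly independent of the number of variables.

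Several questions remain. We have not optimized the factor $k^{21}$ or identified the best constant in Theorem 2(a). The exponent of $k$ in the overhead lies between $c/(\gamma\log(1/\gamma))$ and $C/\gamma$. It would also be useful to attain (4) with an estimator that avoids exhaustive search.

## VII. Appendix

### A. Proof of Main Theorem

The theorem follows from the existence of a small separating family. Note that $\Psi\ge\max\{2,k,1/\gamma,1/\varepsilon\}$.

**Lemma 1.** *There is a universal constant $C_1$ with the following property. Let $\eta=\Psi^{-2C_1}/(16k)$ and suppose $1/N\le\min\{\delta^2,\eta\}$. For every $Q\in\mathcal M$ there is a nonempty family $\mathcal T_Q$ of $[-1,1]$-valued functions with*
$$\log|\mathcal T_Q|\le Ck^2\eta^2dqL+qL^7\Psi^C\tag{6}$$
*such that any $P,P'\in\mathcal M_Q$ with $\mathrm{TV}(P,P')>\varepsilon$ satisfy $(P-P')^\gamma(T)\ge4\eta$ for some $T\in\mathcal T_Q$.*

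*Proof.* See Appendix B. ∎

We first reduce to $P^*\in\mathcal M$. Given a probability vector $p$ on $l$ points, assign $\lfloor(N-l)p(x)\rfloor+1$ units of mass $1/N$ to each $x$, and assign the remaining units arbitrarily. The resulting grid vector dominates $(1-l/N)p$, so it is within total variation $l/N$ of $p$.

Hence some member of $\mathcal M$ is within $(k+dq)/N\le1/(200n)\le\varepsilon$ of $P^*$. Their samples of size $2n$ can be coupled to agree with probability $0.99$. It therefore suffices to prove error $\varepsilon$ with probability $0.98$ when $P^*\in\mathcal M$.

By (6) and the definition of $\delta$, condition (4) implies
$$n\delta^2\ge6kdqL,\qquad n\eta^2\ge2\log(200|\mathcal T_Q|).$$
It also implies the hypothesis of Lemma 1.

Suppose $P\in\mathcal M$ has $H(P^\gamma,P^{*\gamma})>\delta$. Its likelihood is at least that of $P^*$ with probability at most $A(P^\gamma,P^{*\gamma})^n\le e^{-n\delta^2/2}$. Since $|\mathcal M|\le e^{2kdqL}$, a union bound gives $P^*\in\mathcal M_Q$ with probability at least $0.99$.

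Now condition on the first $n$ records. By Hoeffding's inequality, with probability at least $0.99$ every empirical mean in (3) is within $\eta$ of its expectation. On these two events,
$$|(\hat P-P^*)^\gamma(T)|\le2\eta\quad\text{for all }T\in\mathcal T_Q.$$
Lemma 1 then gives $\mathrm{TV}(\hat P,P^*)\le\varepsilon$. ∎

### B. Proof of Lemma 1

We need two constructions and two further lemmas.

**Clusters.** For products put $D(P_b,P_{b'})=\gamma\sum_iH^2(p_{b,i},p_{b',i})$. Then $\sqrt D$ is a metric, and $A(P_b^\gamma,P_{b'}^\gamma)\le e^{-D(P_b,P_{b'})/2}$.

Given at most $2k$ products, join two of them when $D\le D_0$. Call the connected components *clusters at level $D_0$*. Within a cluster, $D\le4k^2D_0$.

Let $K$ be a cluster. For each $b\in K$ and $b'\notin K$, suppose a set of coordinates $S_{bb'}$ contributes at least $4L$ to $D(P_b,P_{b'})$. Let $R_{bb'}$ be the event that, on these coordinates, the erased likelihood of $P_b$ is at least that of $P_{b'}$. Put
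$$R=\bigcup_{b\in K}\ \bigcap_{b'\notin K}R_{bb'}.$$
Each comparison errs with probability at most $e^{-2L}$, and $2ke^{-2L}\le1/N$. Therefore
$$P_b^\gamma(R^c)\le1/N\quad(b\in K),\qquad P_{b'}^\gamma(R)\le1/N\quad(b'\notin K).\tag{7}$$

**Convex neighborhoods.** For $g=(g_i)\in(\mathbb R^q)^d$ and $\rho\le1$, let $\mathcal N(g,\rho)$ consist of those $p\in\mathcal P$ for which there are zero-sum vectors $e_i$ with
$$\sum_{i,x}\frac{e_i(x)^2}{p_i(x)}\le\rho^2,\qquad\sum_i\|p_i-g_i-e_i\|\le\rho.$$
This set is compact, and it is convex because $(e,p)\mapsto e^2/p$ is jointly convex.

For such $p$, Cauchy–Schwarz under $\bigotimes p_i$ gives $\|\bigotimes(p_i-e_i)-\bigotimes p_i\|\le(e^{\rho^2}-1)^{1/2}$. It also bounds the norm of every partial product of the $p_i-e_i$ by $e^{\rho^2/2}$. Expanding $\bigotimes g_i$ around $\bigotimes(p_i-e_i)$ yields
$$\Big\|\bigotimes_i g_i-\bigotimes_i p_i\Big\|\le(e^{\rho^2}-1)^{1/2}+e^{\rho^2/2}(e^\rho-1)\le5\rho.$$
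Thus any two products in $\mathcal N(g,\rho)$ differ by at most $10\rho$ in norm.

Define $\rho(w)=\min\{1,\ \varepsilon/(20\sqrt{kw})\}$.

**Lemma 2.** *Suppose $1/N\le\delta^2$. For each $Q\in\mathcal M$ there is a set $\mathcal G$ with $\log|\mathcal G|\le CkBqL/\delta$ such that the following holds. Let $P_a$ be a class of some $P\in\mathcal M_Q$, with weight $w_a$ and $\rho(w_a)<1$. Then $D(P_a,o)\le16k^2L$ for some class $o$ of $Q$, and $p_a\in\mathcal N(g,\rho(w_a))$ for some $g\in\mathcal G$.*

**Lemma 3.** *Fix the public inputs of Algorithm 1. For every target $p$ with grid marginals and $\Phi(p)\le V$, the algorithm stops, and*
$$|P_b^\gamma(G_{\bar p})-\bar P_b^\gamma(G_{\bar p})|\le\eta\quad\text{for all }b\in K.$$
*Over all such targets, there are at most $\exp(C(q+k)LV^3/\eta^2)$ possible outputs.*

These are proved in Appendices C and D.

**Choosing a cluster.** Take $P,P'\in\mathcal M_Q$ with $\|P-P'\|>2\varepsilon$. Write $\Delta=P-P'=\sum_{b=1}^{2k}w_bP_b$, so that $\sum_b|w_b|=2$, and let $\rho_b=\rho(|w_b|)$.

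If $\rho_b<1$, let $\mathcal N_b=\mathcal N(g_b,\rho_b)$ be the neighborhood from Lemma 2. Otherwise let $\mathcal N_b=\mathcal P$. In both cases $p_b\in\mathcal N_b$, and every product in $\mathcal N_b$ is within $10\rho_b$ of $P_b$ in norm. Since $\sum_b\sqrt{|w_b|}\le2\sqrt k$, we have $10\sum_b|w_b|\rho_b\le\varepsilon$.

Cluster the $2k$ classes at level $4L/\eta^2$. By the triangle inequality, some cluster $K$ satisfies
$$\Big\|\sum_{b\in K}w_bP_b\Big\|>10\sum_{b\in K}|w_b|\rho_b+\frac{\varepsilon}{2k}.\tag{8}$$
This forces $\rho_b<1$ for some $b\in K$. By Lemma 2 and the diameter bound, some class $o$ of $Q$ satisfies $D(P_b,o)\le64k^2L/\eta^2$ for all $b\in K$.

The elementary inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ gives $\mathrm{KL}(\cdot\|o_i)\le CL\,H^2(\cdot,o_i)$, because $o_i\ge1/N$. Hence
$$\Phi\big((p_b)_{b\in K}\big)\le V:=Ck^3L^2/(\gamma\eta^2).$$

**Constructing the test.** Run Algorithm 1 with these inputs and put $\bar\Delta=\sum_{b\in K}w_b\bar P_b$. Since $\bar p_b\in\mathcal N_b$, inequality (8) gives $\|\bar\Delta\|\ge\varepsilon/(2k)$. Theorem 2 applied to $\bar\Delta/2$ yields
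$$\|\bar\Delta^\gamma\|\ge\max\Big\{\Big(\frac{\varepsilon}{8k^2}\Big)^{1/(c\gamma)},\ \Big(\frac\gamma{11}\Big)^{2k}\frac{\varepsilon}{2k}\Big\}\ge\Psi^{-C_1}.$$
The last inequality fixes the universal constant $C_1$. By (5) and Cauchy–Schwarz,
$$\bar\Delta^\gamma(G_{\bar p})=\sum_y\frac{\bar\Delta^\gamma(y)^2}{\sum_b\bar P_b^\gamma(y)}\ge\frac{\|\bar\Delta^\gamma\|^2}{2k}\ge8\eta.$$
Lemma 3 now gives $\sum_{b\in K}w_bP_b^\gamma(G_{\bar p})\ge6\eta$.

For $b\in K$ and $b'\notin K$ we have $D(P_b,P_{b'})>4L/\eta^2$. So the $\lceil\eta^2d\rceil$ coordinates that contribute most to this distance contribute at least $4L$. Use them as $S_{bb'}$, and set $T=\mathbf 1_R\,G_{\bar p}$. By (7),
$$\Delta^\gamma(T)\ge6\eta-2/N\ge4\eta.$$

**Counting.** Let $\mathcal T_Q$ consist of the zero function and all tests obtained in this way. Each test is determined by three items.

1. The public inputs are determined by $K$, the weights, $o$ and the $g_b$. The logarithm of their number is at most $CkL+2k\log|\mathcal G|$.
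2. The output of Algorithm 1 contributes $C(q+k)LV^3/\eta^2$.
3. The event $R$ is determined by at most $k^2$ sets $S_{bb'}$ and two grid marginals for each of their coordinates. This contributes $Ck^2\lceil\eta^2d\rceil qL$.

The sum is at most the right side of (6). ∎

### C. Proof of Lemma 2

By the definition of $\delta$, the hypothesis reads
$$\rho(w_a)=12B^{3/2}\gamma^{-1}\sqrt{\delta/w_a}<1.$$
Cluster the $2k$ classes of $P$ and $Q$ at level $4L$, and let $K$ be the cluster containing $a$. Define $R$ using all coordinates. Its error probabilities in (7) are at most $\delta^2$.

If $K$ contained no class of $Q$, then $w_a(1-\delta^2)-\delta^2\le\mathrm{TV}(P^\gamma,Q^\gamma)\le\delta$. This would give $w_a\le3\delta$, contrary to the hypothesis. So the set $K_Q$ of classes of $Q$ in $K$ contains some $o$, which proves the first assertion.

**A regression residual.** Let $\nu_i$ be the average of $p_{b,i}$ over $b\in K$. Define
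$$\langle e,e'\rangle=\sum_i\langle e_i,e_i'\rangle,\qquad\langle e_i,e_i'\rangle=\gamma\sum_x\frac{e_i(x)e_i'(x)}{\nu_i(x)},$$
with norm $|\cdot|_\nu$. Since $p_{b,i}\le2k\nu_i$, for $b,b'\in K$ we have
$$|p_b-p_{b'}|_\nu^2\le8kD(P_b,P_{b'})\le B.$$
By convexity, also $|p_a-\nu|_\nu^2\le B$.

Put $u_b=p_b-o$. Let $E$ be the set of coordinates $i$ with $|u_{b,i}|_\nu^2>\delta$ for some $b\in K$. Then $|E|\le2kB/\delta$. From now on, inner products and coordinate sums omit $E$.

Let $\theta\in\mathbb R^{K_Q}$ minimize $|r|_\nu^2+\delta\|\theta\|_2^2$, where $r=u_a-\sum_{b\in K_Q}\theta_bu_b$. Call the minimum $J$, and note that $J\le B$. The normal equations give
$$\langle r,u_b\rangle=\delta\theta_b\quad(b\in K_Q),\qquad\langle r,u_a\rangle=J.\tag{9}$$
We claim that
$$w_aJ\le7B^2\delta.\tag{10}$$

**Proof of the claim.** Assume $J>0$. Put $\varphi_i=r_i/\nu_i$ on $[q]$ and $\varphi_i(*)=0$. For an erased record $y$ define
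$$\xi_i=\frac{\varphi_i(y_i)-o_i^\gamma(\varphi_i)}{\sqrt J},\qquad U=\sum_{i\ne j}\xi_i\xi_j.$$
Under $P_b^\gamma$ with $b\in K$, the $\xi_i$ are independent. Their variances sum to at most $2k$, and their means are $\mu_i=\langle r_i,u_{b,i}\rangle/\sqrt J$. By Cauchy–Schwarz, $\sum_i\mu_i^2\le\delta$, and every partial sum of the $\mu_i$ has absolute value at most $\sqrt B$. Therefore
$$\langle r,u_b\rangle^2/J-\delta\ \le\ \mathbb E_bU\ \le\ \langle r,u_b\rangle^2/J.\tag{11}$$
With $\tilde\xi_i=\xi_i-\mu_i$, the decomposition
$$U=\mathbb E_bU+2\sum_i\Big(\sum_{j\ne i}\mu_j\Big)\tilde\xi_i+\sum_{i\ne j}\tilde\xi_i\tilde\xi_j$$
is orthogonal. It gives $\mathbb E_bU^2\le B^2+8kB+8k^2\le2B^2$.

Let $W=U\,\mathbf 1_R\,\mathbf 1\{|U|\le1/\delta\}$. For $b\in K$,
$$|\mathbb E_bW-\mathbb E_bU|\le\sqrt2B\delta+2B^2\delta\le3B^2\delta.$$
For $b\notin K$, (7) gives $|\mathbb E_bW|\le\delta$ and $\mathbb E_bW^2\le1$. Using (9), (11) and $\delta\theta_b^2\le J$, we obtain
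$$P^\gamma(W)\ge w_aJ-\delta-3B^2\delta,\qquad Q^\gamma(W)\le\delta+3B^2\delta.$$
On the other hand, (1) gives $|P^\gamma(W)-Q^\gamma(W)|\le3B\delta$. These three bounds imply (10).

**The neighborhood.** For $i\in E$ put $g_i=p_{a,i}$ and $e_i=0$. For $i\notin E$ put $g_i=o_i+\sum_b\theta_bu_{b,i}$, so that $p_{a,i}-g_i=r_i$.

Let $F_i=\{x:p_{a,i}(x)<\nu_i(x)/2\}$. From $|p_a-\nu|_\nu^2\le B$ we get $\sum_i\nu_i(F_i)\le4B/\gamma$. Cauchy–Schwarz then gives
$$\sum_i\sum_{x\in F_i}|r_i(x)|\le2\sqrt{BJ}/\gamma.$$
Take the zero-sum vectors $e_i=r_i\mathbf 1_{F_i^c}-r_i(F_i^c)\,p_{a,i}$. Since $r_i(F_i^c)=-r_i(F_i)$, we have
$$\sum_{i,x}\frac{e_i(x)^2}{p_{a,i}(x)}\le\frac{2J}\gamma,\qquad\sum_i\|r_i-e_i\|\le\frac{4\sqrt{BJ}}\gamma.$$
Round $\theta$ to multiples of $N^{-2}$. This adds at most $2kd/N^2\le\sqrt\delta$ to $\sum_i\|p_{a,i}-g_i-e_i\|$. By (10) and $4\sqrt7+1<12$, we conclude that $p_a\in\mathcal N(g,\rho(w_a))$.

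Given $Q$, the tuple $g$ is determined by $o$, the rounded $\theta$ extended by zeros, the set $E$, and the grid marginals on $E$. It does not otherwise depend on $P$ or $\nu$. Since $\|\theta\|_2^2\le B/\delta\le N^C$ before rounding, the number of possibilities has logarithm at most $CkBqL/\delta$. ∎

### D. Proof of Lemma 3

The target always remains in $\mathcal K$, so every iterate satisfies $\Phi(\bar p)\le V$.

**Smoothness.** The first two derivatives of $\Gamma$ are a covariance and a third central moment under the weights $e^{z_b}/\sum_{b'}e^{z_{b'}}$. In directions $f$ and $f'$, they are bounded by $\|f\|_\infty$ and $2\|f\|_\infty\|f'\|_\infty$ respectively. Put $\omega_i(x)=\min\{1,\|f_i(x)\|_\infty\}$. Together with $|\Gamma|\le1$, these bounds give
$$|\psi_{z,i}|\le2\omega_i,\qquad|\psi_{z,i}-\psi_{z',i}|\le4\,\omega_i\min\{1,\|z-z'\|_\infty\}.\tag{12}$$

The inequality $\min\{1,\log^2x\}\le7(\sqrt x-1)^2$ implies $\sum_io_i(\omega_i^2)\le7\Phi(\bar p)\le7V$. For any distribution $\pi$ on $[q]$ we also have $\pi(\omega_i^2)\le2o_i(\omega_i^2)+2H^2(\pi,o_i)$. Hence
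$$\sum_ip'_{b,i}(\omega_i^2)\le16V\quad\text{whenever }\Phi(p')\le V.\tag{13}$$

**Termination.** Let $\bar p'$ be the iterate after $\bar p$. The sets $\mathcal K$ are convex and nested, so first-order optimality of $\bar p$ gives
$$\Phi(\bar p')-\Phi(\bar p)\ge\sum_{b,i}\mathrm{KL}(\bar p'_{b,i}\|\bar p_{b,i})\ge\sum_{b,i}H^2(\bar p'_{b,i},\bar p_{b,i})=:\Sigma.$$
After S2 we have $\Sigma\ge h^2$. After S3, (1), (12) and (13) give
$$\eta/2\le|\Lambda_{b,z}(\bar p')|\le16\sqrt{V\Sigma},$$
so again $\Sigma\ge h^2$. There are therefore at most $V/h^2$ updates.

Each update is specified either by $(b,i,p_{b,i})$ or by $(b,z,\sigma)$, which leaves at most $N^{C(q+k)}$ choices. The list of updates determines the output. This proves the counting bound.

**Accuracy.** Consider the final iterate and fix $b$. For $\tau\in[0,1]$, let $X$ be an erased record from the product with marginals $(1-\tau)\bar p_{b,i}+\tau p_{b,i}$. Put $Z=\sum_if_i(X_i)$, which lies in $[-dL,dL]^K$. Since $p_{b,i}-\bar p_{b,i}$ has total mass zero,
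$$\frac{d}{d\tau}\mathbb E\,G_{\bar p}(X)=\gamma\sum_i\mathbb E\,(p_{b,i}-\bar p_{b,i})(\psi_{Z-f_i(X_i),\,i}).$$
Let $a_i=p_{b,i}(\omega_i^2)+\bar p_{b,i}(\omega_i^2)$. Then $\sum_ia_i\le32V$ and $\mathbb E\,\omega_i(X_i)\le\sqrt{a_i}$.

Step S2 does not apply at the final iterate. So by (1) and (12), replacing each $Z-f_i(X_i)$ by $Z$ changes the derivative by at most
$$4\sum_i\sqrt{a_i}\cdot h\sqrt{2a_i}\le182Vh\le\eta/4.$$
The resulting expression is $\mathbb E\,\Lambda_{b,Z}(p)$. By (12), rounding $Z$ to $\mathcal Z$ changes it by at most $8d\cdot\eta/(32d)=\eta/4$. Since S3 does not apply, the rounded expression has absolute value at most $\eta/2$. The derivative is thus at most $\eta$ in absolute value, and integrating over $\tau$ finishes the proof. ∎

### E. Proof of Theorem 2

Part (a) continues the observation rate to complex values. To allow continuation through almost a full half-plane, each coordinate receives its own random rate. The next lemma controls these rates.

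**Lemma 4.** *Let $\zeta=Re^{\mathrm i\vartheta}$ with $|\vartheta|<\pi/2$, and let $\kappa=\cos\vartheta$. Suppose $\kappa^3R\ge6$ and $0<s\le\kappa^3/4$. Put $h(\tau)=1/(1+\zeta^2\tau^2)$. Then for all real $u\ge-1/2$,*
$$\int_0^1|1+uh(\tau)|^s\,d\tau\le1+su\int_0^1\operatorname{Re}h(\tau)\,d\tau.$$

*Proof.* Substitute $y=R\tau$. Write $\alpha=e^{2\mathrm i\vartheta}$, $\ell=1+u$, $\chi=(\sqrt\ell-1)^2$ and
$$X(y)=\log|1+uh|=\log\Big|\frac{\ell+\alpha y^2}{1+\alpha y^2}\Big|.$$
For $a>0$ we have
$$|a+\alpha y^2|^2=(a-y^2)^2+4\kappa^2ay^2\ge\kappa^2(a+y^2)^2,\qquad\operatorname{Re}\int_0^\infty\frac{dy}{a+\alpha y^2}=\frac{\pi\kappa}{2\sqrt a}.$$
Integrating the second identity in $a$ from $1$ to $\ell$ gives $\int_0^\infty X\,dy=\pi\kappa(\sqrt\ell-1)$. Hence
$$\int_0^\infty(X-u\operatorname{Re}h)\,dy=-\pi\kappa\chi/2.$$

Let $v=u/(\ell+\alpha y^2)$. Then $-X=\log|1-v|\le-\operatorname{Re}v+|v|^2/2$ and $uh-v=uhv$. For $y\ge1$ it follows that
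$$u\operatorname{Re}h-X\le|uhv|+\frac{|v|^2}2\le\frac{3u^2}{2\kappa^2y^2(\ell+1)}\le\frac{3\chi}{\kappa^2y^2}.$$
The integral of this bound over $[R,\infty)$ is at most $\kappa\chi/2$. Therefore
$$\int_0^R(X-u\operatorname{Re}h)\,dy\le-\kappa\chi.\tag{14}$$

Finally,
$$e^{sX}-1-sX\le s^2(e^X+e^{-X}-2)\le\frac{s^2|uh|^2}{|1+uh|}\le\frac{s^2u^2}{\kappa^2(1+y^2)(\ell+y^2)}.$$
The integral of the right side over $[0,\infty)$ is
$$\frac{\pi s^2\chi(1+\sqrt\ell)}{2\kappa^2\sqrt\ell}\le\frac{4s^2\chi}{\kappa^2}\le s\kappa\chi,$$
where we used $\ell\ge1/2$. Adding $s$ times (14) proves the lemma. ∎

We also use a standard form of complex interpolation. Let $F$ be a random function that is almost surely bounded and holomorphic on a domain, and continuous up to its finite boundary. Let $\omega$ be harmonic measure at $v_0$. Suppose $\mathbb E|F(v)|^{s(v)}\le M(v)$ on the boundary, and $I=\int s^{-1}d\omega<\infty$. Then
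$$\big(\mathbb E|F(v_0)|^{1/I}\big)^I\le\exp\int s^{-1}\log M\,d\omega.\tag{15}$$
To see this, start from $\log|F(v_0)|\le\int\log|F|\,d\omega$. Apply Jensen's inequality to $\log(|F|^s/M)$ under the probability measure $d\omega/(Is)$, and take expectations.

**Proof of (a).** By continuity, assume all marginals are positive. Let $\beta\in(0,1]$ be any upper bound on $\|\Delta^\gamma\|$. Fix a class $a$, draw $X\sim P_a$, and put
$$u_{b,i}=\frac{p_{b,i}(X_i)}{p_{a,i}(X_i)}-1,\qquad g(z)=\sum_bw_b\prod_i(1+z_iu_{b,i})\quad(z\in\mathbb C^d).$$
The $u_{b,i}$ exceed $-1$, have mean zero, and are independent across $i$. Let $Z$ have i.i.d. coordinates and be independent of $X$. We record two facts.

- **(F1)** If $Z_i\in[0,1]$ and $\mathbb EZ_i\le\gamma$, then $\mathbb E|g(Z)|\le\beta$. Indeed, $g$ is multi-affine, so $g(Z)$ is the conditional mean of $g(\mathbf 1_S)$ when each $i$ enters $S$ independently with probability $Z_i$. Since $\mathbb E_X|g(\mathbf 1_S)|=\|\Delta_S\|$, the claim follows from Jensen's inequality and (2).
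- **(F2)** If $0<s\le1$ and $\mathbb E|1+Z_iu_{b,i}|^s\le1$ for all $b,i$, then $\mathbb E|g(Z)|^s\le\sum_b|w_b|^s\le m^{1-s}$.

Let the $\tau_i$ be independent and uniform on $[0,1]$.

*Step 1: from rate $\gamma$ to a constant rate.* Fix $\lambda\in[0,1/2]$. For $\operatorname{Re}v\ge0$ define
$$\zeta(v)=10^3\big((1+v)+(1+v)^{3/4}\big),\qquad Z_i(v)=\frac{\lambda}{1+\zeta(v)^2\tau_i^2},\qquad F(v)=g(Z(v)).$$
We have $\operatorname{Re}\zeta\ge10^3|1+v|^{3/4}/3$ and $|\zeta|\le2\cdot10^3|1+v|$. Thus the $Z_i$ have no poles and almost surely vanish at infinity, so $F$ is bounded and holomorphic.

In the notation of Lemma 4, $\kappa\ge|1+v|^{-1/4}/6$ and $\kappa^3R=\kappa^2\operatorname{Re}\zeta\ge6$. Apply that lemma with $u=\lambda u_{b,i}$ and then use (F2). On the imaginary axis this gives
$$\mathbb E|F(v)|^{s(v)}\le m^{1-s(v)},\qquad s(v)=10^{-3}|1+v|^{-3/4}.$$
For real $v\ge3/\gamma$ we have $Z_i\in[0,1]$ and $\mathbb EZ_i\le\pi/(4\zeta)\le\gamma$. So (F1) gives $\mathbb E|F(v)|\le\beta$, and we set $s(v)=1$ there.

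Use the domain $\{\operatorname{Re}v>0\}\setminus[3/\gamma,\infty)$ and a point $v_0\in[1,2]$. The map $\theta\mapsto(3/\gamma)\sin\theta$ takes the strip $0<\operat«re»{Re}\theta<\pi/2$ conformally onto this domain. The slit therefore has harmonic measure $(2/\pi)\arcsin(\gamma v_0/3)\ge\gamma/5$.

On the imaginary axis, harmonic measure is dominated by the Poisson kernel of the half-plane, and hence by $dy/(1+y^2)$. It follows that $I\le1/t$, where the universal constant $t\in(0,1/2)$ is defined by
$$1/t=2+10^3\int_{\mathbb R}(1+y^2)^{-5/8}\,dy.$$
The right side of (15) is at most $m^{I-1}\beta^{\gamma/5}$. Monotonicity of moments gives
$$\mathbb E|F(v_0)|^t\le m^{1-t}\beta^{t\gamma/5}.\tag{16}$$

*Step 2: from a constant rate to complete data.* Now take
$$Z_i(\zeta)=\frac1{(1+\zeta)(1+\zeta^2\tau_i^2)},\qquad\tilde F(\zeta)=g(Z(\zeta)).$$
On the interval $\mathcal J=[\zeta(1),\zeta(2)]$, the bound (16) holds for $\tilde F$, by choosing $\lambda=1/(1+\zeta)$.

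Let $O=\{x+\mathrm iy:0<x<1.1,\ |y|<x/10\}$. For $z=x+\mathrm iy\in O$, $u\ge-1$ and $r=xu$,
$$(1+r/2)^4-|1+zu|^2=r^2\Big(\frac12+\frac r2+\frac{r^2}{16}-\frac{y^2}{x^2}\Big)\ge0.$$
Thus $|1+zu|^{1/2}\le1+xu/2$.

By compactness, there is a fixed closed rectangle containing $[0,\zeta(2)]$ in its interior on which $Z_i(\zeta)\in O$ for every $\tau_i\in[0,1]$. There (F2) applies with $s=1/2$, and so $\mathbb E|\tilde F|^t\le m^t\le m^{1-t}$.

Apply (15) with $s\equiv t$ to the interior of this rectangle with $\mathcal J$ removed, at the point $0$. The harmonic measure of $\mathcal J$ is a positive universal constant. Since $Z_i(0)=1$, we obtain
$$\sum_x|\Delta(x)|^tP_a(x)^{1-t}=\mathbb E|\tilde F(0)|^t\le m^{1-t}\beta^{c\gamma}.$$

Finally, $|\Delta|^{1-t}\le\sum_a|w_a|^{1-t}P_a^{1-t}$ pointwise, and $\sum_a|w_a|^{1-t}\le m^t$. Multiplying the first inequality by $|\Delta|^t$ and summing over $x$ gives $\|\Delta\|\le m\beta^{c\gamma}$.

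**Proof of (b).** We first prove a version of the low-order identifiability in [6]. For arbitrary real weights and finite alphabets,
$$\|\Delta\|\le\sum_{|S|<m}2^{|S|}\|\Delta_S\|.\tag{17}$$
This is an equality for $m=1$. For $m>1$, let $\Pi_i$ resample coordinate $i$ from $p_{m,i}$. Telescoping gives
$$\Delta=\Pi_1\cdots\Pi_d\Delta+\sum_i\Pi_{i+1}\cdots\Pi_d(\mathrm{Id}-\Pi_i)\Delta.$$
The first term has norm $\|\Delta_\emptyset\|$. The $i$th summand has norm $\sum_x\|\Delta^{i,x}\|$, where
$$\Delta^{i,x}=\sum_{b<m}w_b\big(p_{b,i}(x)-p_{m,i}(x)\big)\bigotimes_{j<i}p_{b,j}.$$
Apply the induction hypothesis to each $\Delta^{i,x}$. For $S\subseteq[i-1]$,
$$\sum_x\|\Delta_S^{i,x}\|=\|(\mathrm{Id}-\Pi_i)\Delta_{S\cup\{i\}}\|\le2\|\Delta_{S\cup\{i\}}\|,$$
which proves (17).

Now assign the coordinates independently and uniformly to $l=\lceil m/\gamma\rceil$ blocks, and apply (17) with the blocks as coordinates. A union of fewer than $m$ blocks contains each coordinate independently with probability at most $\gamma$. Taking expectations and using (2),
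$$\|\Delta\|\le\sum_{j\le m}2^j\binom lj\|\Delta^\gamma\|\le(2el/m)^m\|\Delta^\gamma\|\le(11/\gamma)^m\|\Delta^\gamma\|.\qquad∎$$

### F. Proof of Theorem 3

We use binary variables and make unused coordinates constant. For (b)–(d) we use the two-point bound: if $\mathrm{TV}(P,P')>2\varepsilon$ and $\mathrm{TV}(P^\gamma,P'^\gamma)\le\beta$, then $n^*\ge1/(2\beta)$.

**A pair of mixtures.** For $0\le l<2j$, consider $d_0$ independent signs with mean $\cos(\pi l/j)$. Let $\mu_+$ average these products over even $l$, and let $\mu_-$ average them over odd $l$. Since $l$ and $2j-l$ give the same product, there are $j+1$ distinct classes in total.

Let $W_r$ be a simple random walk at time $r$, so that $\cos^r\theta=\mathbb Ee^{\mathrm i\theta W_r}$. Averaging over $l$ gives
$$(\mu_+-\mu_-)(x_1\cdots x_r)=2\,\mathbb P(W_r/j\text{ is an odd integer}).\tag{18}$$
In particular, all marginals on fewer than $j$ coordinates agree. The probability that at least $j$ coordinates are observed is at most
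$$\beta:=(e\gamma d_0/j)^j,$$
and hence $\mathrm{TV}(\mu_+^\gamma,\mu_-^\gamma)\le\beta$.

Suppose $d_0=10j^2$. Classes $l,l'\in\{0,\dots,j\}$ then have affinity $\cos^{d_0}(\pi(l-l')/2j)\le e^{-10(l-l')^2}$. Subadditivity of the square root and the AM–GM inequality for the weights give $A(\mu_+,\mu_-)\le2\sum_{r\ge1}e^{-10r^2}$. For this choice of $d_0$,
$$\mathrm{TV}(\mu_+,\mu_-)\ge0.999,\qquad\beta\le(28j\gamma)^j.\tag{19}$$

**Part (a).** Take $d_0=10j^2$ and set
$$d'=d-d_0,\qquad\rho=200\varepsilon\le1/8,\qquad p=\rho/d',\qquad p_*=1/(\gamma d')\le1/2.$$
On the remaining $d'$ coordinates, let $R_z$ be the product of Bernoulli laws with parameters $p(1+z_i/2)$. Let $R_*$ be the product with parameter $p_*$. Put $\bar\mu=(\mu_++\mu_-)/2$ and $\mu'=(\mu_+-\mu_-)/2$.

For $v\in\{\pm1\}^{d'}\cup\{0\}$ define
$$P_v=\tfrac14\mu_+\otimes R_v+\tfrac14\mu_-\otimes R_{-v}+\tfrac12\bar\mu\otimes R_*.$$
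This mixture has at most $2j+2$ classes. With $E_v=(R_v+R_{-v})/2-R_0$ and $O_v=(R_v-R_{-v})/2$,
$$P_v-P_0=\tfrac12\bar\mu\otimes E_v+\tfrac12\mu'\otimes O_v.\tag{20}$$

*The erased laws are close.* Let $\|\nu\|_*^2=\sum_y|\nu^\gamma(y)|^2/R_*^\gamma(y)$. For complex $|t|\le1/(\gamma\rho)$, each parameter of $R_{tv}$ is within $1.5p_*$ of $p_*$. Therefore
$$\|R_{tv}\|_*^2\le(1+4.5\gamma p_*)^{d'}\le e^{4.5}.$$
By Cauchy's estimate, the coefficient of $t^r$ in $R_{tv}$ has norm at most $10(\gamma\rho)^r$. Hence $\|E_v\|_*\le11(\gamma\rho)^2$ and $\|O_v\|_*\le11\gamma\rho$.

We also have $P_0\ge\frac12\bar\mu\otimes R_*$ and $\sum_y\mu'^\gamma(y)^2/\bar\mu^\gamma(y)\le\|\mu'^\gamma\|\le\beta$. Bounding KL by $\chi^2$, and using $\beta\le(\gamma\varepsilon)^2$, gives
$$\mathrm{KL}(P_v^\gamma\|P_0^\gamma)\le\|E_v\|_*^2+\beta\|O_v\|_*^2\le C(\gamma\varepsilon)^4.$$

*The complete laws are far apart.* At the $i$th unit vector, $O_v$ equals $pv_i/2$ up to an error of $2p\rho$. If $v$ and $v'$ differ in at least $d'/4$ places, it follows that $\|O_v-O_{v'}\|\ge\rho/8$.

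Let $\varphi=\operatorname{sign}\mu'-\bar\mu(\operatorname{sign}\mu')$. Then $|\varphi|\le2$, $\bar\mu(\varphi)=0$ and $\mu'(\varphi)\ge0.999$. Using (20) with the test function $\varphi\otimes\operatorname{sign}(O_v-O_{v'})$ gives
$$\mathrm{TV}(P_v,P_{v'})\ge0.999\rho/64>2\varepsilon.$$
The Gilbert–Varshamov bound provides at least $e^{d'/8}$ sign vectors at pairwise distance at least $d'/4$. Fano's inequality now gives $n^*\ge cd/(\gamma\varepsilon)^4$.

**Part (b).** Use (19) with $j=k$. Each of $\mu_\pm$ has at most $k$ classes, and $\beta\le\gamma^{k/2}$.

**Part (c).** Let $r$ be the largest odd integer at most $1/(6\gamma)$. Take $j=\lfloor(r/2)\log(1/\varepsilon)\rfloor$ and $d_0=jr$. Then $j\le k$, $d_0\le d$ and $\beta\le2^{-j}\le\varepsilon^{c/\gamma}$.

Since $d_0\equiv j\pmod 2$, equation (18) and the standard lower bound on a binomial probability give
$$\mathrm{TV}(\mu_+,\mu_-)\ge2\,\mathbb P(W_{d_0}=j)\ge\frac{2e^{-j^2/d_0}}{d_0+1}\ge\frac{2\sqrt\varepsilon}{d_0+1}.$$
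The assumption $\varepsilon\le\gamma^8$ implies $d_0\le\varepsilon^{-1/2}/18$, so the right side exceeds $2\varepsilon$.

**Part (d).** Take $j=\lfloor1/(56\gamma)\rfloor\ge20$ in (19), so that $\beta\le2^{-j}$. Let $m$ be the largest even integer with $(j+1)^m\le k$. Then $m\ge\log k/(2\log(1/\gamma))$ and $10j^2m\le d$.

A Hamming ball of radius $m/10$ has fewer than $2^{m/2}$ points. So for every binary linear code of length $m$ and dimension at most $m/2$, some word is at distance greater than $m/10$ from it. Adding such words successively produces a code of dimension $m/2$ and minimum distance greater than $m/10$. Let $\mathcal C$ be its dual, and let $v$ be at distance greater than $m/10$ from $\mathcal C$.

Draw a uniform word from $\mathcal C$, or from $v+\mathcal C$. Replace each bit by an independent block drawn from $\mu_+$ or $\mu_-$, according to its value. This defines two mixtures with at most $k$ classes.

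By (19), each bit can be decoded from its complete block with error probability at most $0.001$. By Markov's inequality, there are at most $m/20$ errors with probability at least $0.98$. The two mixtures are therefore at total variation at least $0.96$.

On both cosets, any set of at most $m/10$ bits is uniform. The erased laws thus agree, conditionally on the observation pattern, unless more than $m/10$ blocks reveal at least $j$ entries. That event has probability at most
$$2^m\beta^{m/10}\le2^{-jm/20}\le k^{-c/(\gamma\log(1/\gamma))}.\qquad∎$$

### G. Proof of Corollary 1

Under the hypotheses, $\Psi\le(2/\gamma)^k\gamma^{-k/16}\le\gamma^{-3k}$. The second term of (4) is therefore dominated by the first when $d\ge\gamma^{-Ck}$. Theorem 1 with accuracy $\varepsilon/2$ gives the upper bound.

For the lower bound, take $j=\lfloor k/2\rfloor-1\ge(k-3)/2$. Since $k\ge22$ and $28j\gamma\le\sqrt\gamma$,
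$$(28j\gamma)^j\le\gamma^{(k-3)/4}\le\gamma^{2+k/8}\le(\gamma\varepsilon)^2.$$
Theorem 3(a) now applies. ∎
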